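# A Short Proof of the Duality Theorem for Complementarity in Oriented Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Terlaky proved that if an oriented matroid and its dual satisfy a weak sufficiency condition, then exactly one of the primal and dual complementarity problems is solvable. We give a short proof of this theorem under its original hypotheses. The idea is to apply Murty's least-index rule to all choices of one element from each complementary pair, whether or not they are bases, and to read the signs from a dual vector when no primal vector exists. One comparison of two vectors shows that the rule cannot cycle. The proof uses no minors, bases or tableaux. When a complementary basis exists, one further lemma gives the basis form of the theorem.

## 1 Introduction

Given an $n\times n$ matrix $A$ and an $n$-vector $b$, the linear complementarity problem (LCP) asks for a solution of

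$$w=Az+b,\qquad z\ge 0,\quad w\ge 0,\qquad z^Tw=0. \tag{1.1}$$

For the sufficient matrices of Cottle, Pang and Venkateswaran [5], which include P-matrices and positive semidefinite matrices, unsolvability of (1.1) has a short certificate. Working in Todd's oriented matroid framework [16], Fukuda and Terlaky [10] showed that a weaker sign condition already gives a theorem of the alternative: either the problem or its dual has a solution, and never both. Their result contains the duality theorems of linear and convex quadratic programming.

Two kinds of proof are available. The first, and the shortest known to us, is the induction in [10, Section 3]. It passes to two complementary minors, shows that they inherit the hypotheses, and lifts their solutions by means of the duality between deletion and contraction. The second kind proves that a criss-cross method is finite; see [10, Section 4] and, for matrices, den Hertog, Roos and Terlaky [7], Fukuda, Namiki and Tamura [9], and Csizmadia and Illés [6]. These methods start from a complementary basis. Since replacing an element by its complement can destroy a basis, they need a second type of pivot and an analysis of the signs in the tableau.

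For P-matrices this obstacle is absent. Every choice of one variable from each pair is a basis, and Murty's rule [13] simply switches the first pair with a negative variable. Rohn [14] gave a short proof of its finiteness. Stickney and Watson [15] viewed such rules as walks on a cube, and versions for P-matroids appear in [4, 8]. Gärtner and Schurr [11] brought general linear programs onto the cube through a limit of strictly convex problems.

In this paper we observe that *Murty's rule does not need bases*. If the equations for the chosen variables are inconsistent, the certificate of inconsistency is a complementary vector of the dual problem, and the rule can be applied to that vector instead. If there are several solutions or certificates, any one will do. This gives a single argument that replaces both the induction on minors and the criss-cross method.

The other ingredients are borrowed. Examining the largest index that changes in a cycle is the usual device for least-index rules, as in Bland [2] and in [10]. The two sign contradictions that finish the proof are those of [10, Lemma 3.4], and we derive them in full.

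## 2 The Linear Case

Index the coordinates of $R^{2n+1}$ by $0,1,\dots,2n$, and call $P_i=\{i,n+i\}$ the $i$-th *pair*. A vector $x$ is *complementary* if all the products $x_ix_{n+i}$, $1\le i\le n$, are zero. It is *strictly sign-preserving* (s.s.p.) if they are nonnegative and not all zero, and *strictly sign-reversing* (s.s.r.) if they are nonpositive and not all zero.

**Theorem 2.1 (LCP Duality Theorem [10]):** *Let $L$ be a subspace of $R^{2n+1}$. Suppose that neither $L$ nor $L^\perp$ contains both an s.s.r. vector with $0$-th coordinate zero and an s.s.p. vector with $0$-th coordinate nonzero. Then exactly one of $L$ and $L^\perp$ contains a nonnegative complementary vector with $0$-th coordinate $1$.*

Problem (1.1) corresponds to the kernel $L$ of $[-b\ \ {-A}\ \ I]$.

To see how the rule works, let $S$ contain one index from each pair. By elementary linear algebra, either some $x\in L$ with $x_0=1$ vanishes outside $S\cup\{0\}$, or some $y\in L^\perp$ with $y_0=1$ vanishes on $S$. In both cases the vector is complementary. If it is nonnegative, we stop. Otherwise we change $S$ in the first pair where the vector has a negative entry.

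For example, $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $b=\begin{bmatrix}-1\\1\end{bmatrix}$ give the following run.

| $S$ | vector | space | action |
|---|---|---|---|
| $\{3,4\}$ | $(1,0,0,-1,1)$ | $L$ | switch $P_1$ |
| $\{1,4\}$ | $(1,0,-1,1,0)$ | $L^\perp$ | switch $P_2$ |
| $\{1,2\}$ | $(1,1,1,0,0)$ | $L$ | stop |

The middle set is not a basis. The criss-cross method jumps over it by an exchange pivot, whereas here it is treated like any other set.

The next section proves the theorem for oriented matroids. Theorem 2.1 is the special case formed by the sign vectors of $L$ and $L^\perp$.

## 3 Oriented Matroids and the Duality Theorem

Let $E$ be a finite set and let $X,X'\in\{+,0,-\}^E$. The *composition* $X\circ X'$ has entry $X_e$ where $X_e\neq0$, and entry $X'_e$ elsewhere. An element $e$ *separates* $X$ and $X'$ if $X_e=-X'_e\ne0$. An *oriented matroid* $(E,\mathcal F)$ is given by a family $\mathcal F\subseteq\{+,0,-\}^E$ such that:

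- **(OM1)** $\mathbf 0\in\mathcal F$;
- **(OM2)** $\mathcal F$ is closed under negation;
- **(OM3)** $\mathcal F$ is closed under composition;
- **(OM4)** if $f$ separates $X,X'\in\mathcal F$, then some $Z\in\mathcal F$ has $Z_f=0$ and agrees with $X\circ X'$ at every element not separating $X$ and $X'$.

In (OM4) we say that $Z$ is obtained by *eliminating* $f$ between $X$ and $X'$.

Sign vectors $X$ and $Y$ are *orthogonal* if the products $X_eY_e$ are all zero or include both signs. Let $\mathcal F^*$ consist of the sign vectors orthogonal to every member of $\mathcal F$. The only result quoted in this section is the basic fact that $\mathcal F^*$ also satisfies (OM1)–(OM4); see [1, 3].

From now on, $E$ is the disjoint union of $\{g\}$ and two-element sets $P_1,\dots,P_n$, where $n\ge0$. We write $\bar e$ for the partner of $e$ in its pair, and $\bar S=\{\bar e:e\in S\}$. Complementary, s.s.p. and s.s.r. sign vectors are defined as in Section 2, through the products $X_eX_{\bar e}$.

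**Theorem 3.1 (OMCP Duality Theorem [10]):** *Let $(E,\mathcal F)$ be an oriented matroid such that each of $\mathcal G=\mathcal F$ and $\mathcal G=\mathcal F^*$ satisfies*

$$\mathcal G\text{ does not contain both an s.s.r. }Z\text{ with }Z_g=0\text{ and an s.s.p. }W\text{ with }W_g\ne0. \tag{3.2}$$

*Then exactly one of $\mathcal F$ and $\mathcal F^*$ contains a nonnegative complementary vector that is positive at $g$.*

A *transversal* is a set $S$ consisting of one element from each pair. To *switch* $P_k$ is to replace the element of $S\cap P_k$ by its partner. A *witness* for $S$ is a sign vector that is positive at $g$ and either

- belongs to $\mathcal F$ and vanishes on $\bar S$ (a *primal* witness), or
- belongs to $\mathcal F^*$ and vanishes on $S$ (a *dual* witness).

Every witness is complementary.

The following lemma is the textbook painting property of ordinary matroids [12]. It is the alternative for linear equations used in Section 2, and it involves neither nonnegativity nor (3.2). We include a proof only for completeness.

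**Lemma 3.2.** *In any oriented matroid on $E$, every transversal $S$ has a witness.*

**Proof.** Suppose there is no primal witness. Take a minimal $R\subseteq\bar S$ such that no $X\in\mathcal F$ with $X_g=+$ vanishes on $R$. For each $e\in R$ there is then an $X^e\in\mathcal F$ with $X^e_g=+$ whose only nonzero entry on $R$ is at $e$. Put $Y_g=+$, $Y_e=-X^e_e$ for $e\in R$, and $Y_e=0$ elsewhere. It suffices to show that $Y\in\mathcal F^*$.

If not, some $X\in\mathcal F$ has all products $X_jY_j$ nonnegative and not all zero. Choose one with the fewest nonzero entries on $R$. It cannot vanish on $R$, since then $X_g=+$. So $X_e=Y_e=-X^e_e$ for some $e\in R$. Eliminating $e$ between $X$ and $X^e$ gives a vector that is positive at $g$, zero at $e$, and equal to $X$ on $R\setminus\{e\}$. This contradicts the choice of $X$. ∎

**Least-index rule.** Start from any transversal and repeat the following step.

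> Take any witness for the current transversal. If it is nonnegative, stop. Otherwise switch the first pair in which it has a negative entry.

**Proof of Theorem 3.1.** Two nonnegative vectors that are positive at $g$ are not orthogonal, so at most one alternative holds. To show that one does hold, it is enough to show that the rule stops. We prove that it never returns to a transversal.

Suppose it does, and let $k$ be the largest index of a pair switched between the two visits. Then $P_k$ is switched at least twice between them. Let $S$ and $T$ be the transversals at which the first two of these switches are made, and let $U$ and $V$ be the witnesses used there. Then:

1. on the pairs before $P_k$, both $U$ and $V$ are nonnegative;
2. on $P_k$, the sets $S$ and $T$ differ, and each of $U,V$ has one negative entry and one zero;
3. on the pairs after $P_k$, the sets $S$ and $T$ agree.

*Case 1: one witness is primal and the other dual.* By 1 and 2, we have $U_eV_e\ge0$ on $P_1,\dots,P_k$. By 3, we have $U_eV_e=0$ on the later pairs. Since $U_gV_g=+$, this contradicts orthogonality.

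*Case 2: both are primal or both are dual.* Let $\mathcal G$ be the family containing them. Put $W=U\circ V$, and obtain $Z$ by eliminating $g$ between $U$ and $-V$. Then $W,Z\in\mathcal G$, $W_g=+$ and $Z_g=0$.

In a pair where $U$ and $V$ have a common zero, $W$ and $Z$ have that zero too. By 3, this covers all pairs after $P_k$. By 2, it does not cover $P_k$. In each remaining pair, 1 and 2 give

$$U=(\alpha,0),\quad V=(0,\alpha),\qquad\text{and hence}\qquad W=(\alpha,\alpha),\quad Z=(\alpha,-\alpha),$$

for some sign $\alpha\ne0$ and a suitable order of the two elements. Thus $W$ is s.s.p. and $Z$ is s.s.r., contradicting (3.2). ∎

There are $2^n$ transversals, so we have also proved the following.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, the least-index rule reaches a nonnegative witness after at most $2^n-1$ switches, for every starting transversal and every choice of witnesses.*

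## 4 Bases and the Duality Theorem

The proof of the main theorem is complete. Fukuda and Terlaky also obtain a basis form from the finiteness of the criss-cross method [10, Theorem 4.5]. We derive it by using the freedom to choose witnesses.

A *basis* is a maximal subset of $E$ that contains the support of no nonzero member of $\mathcal F$. We use the following standard facts about a basis $B$ [1, 3].

- For $j\notin B$, there is a unique $X(B,j)\in\mathcal F$ that is positive at $j$ and vanishes outside $B\cup\{j\}$. Write $t_{ij}=X(B,j)_i$ for $i\in B$.
- For $i\in B$, there is a $Y(B,i)\in\mathcal F^*$ that is positive at $i$, vanishes on $B\setminus\{i\}$, and has entry $-t_{ij}$ at each $j\notin B$.
- If $t_{ij}\ne0$, then $B-i+j$, obtained by replacing $i$ with $j$, is a basis.

A *complementary basis* is a transversal that is a basis. It is *feasible* if $X(B,g)\ge0$, and *cofeasible* if some $Y(B,r)$ is nonnegative and positive at $g$.

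**Theorem 4.1 (Basis-Form Duality Theorem [10]):** *Suppose that $(E,\mathcal F)$ satisfies the hypotheses of Theorem 3.1 and has a complementary basis. Then it has a feasible complementary basis or a cofeasible complementary basis, but not both.*

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, every transversal $S$ has a witness of the form $X(B,g)$ or $\pm Y(B,r)$, where $B$ is a complementary basis.*

**Proof.** Choose a complementary basis $B$ for which $D=B\setminus S$ is smallest. If $t_{rg}=0$ for all $r\in D$, then $X(B,g)$ is a witness. Otherwise fix $r\in D$ with $\alpha=t_{rg}\ne0$. The vector $Y(B,r)$ is nonzero at $g$ and vanishes on $B\cap S$. Since $S\setminus B=\bar D$, one of $\pm Y(B,r)$ is a witness provided that $t_{r\bar s}=0$ for all $s\in D$.

First, $t_{s\bar s}=0$ for every $s\in D$, since otherwise $B-s+\bar s$ would be a complementary basis closer to $S$. Now suppose that $\beta=t_{r\bar s}\ne0$ for some $s\in D\setminus\{r\}$. Then $B'=B-r+\bar s$ is a basis, and $X(B',\bar r)=X(B,\bar r)$ because $t_{r\bar r}=0$. Hence $t_{s\bar r}=0$, since otherwise $B'-s+\bar r$ would be a complementary basis closer to $S$. We therefore have the following entries.

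$$\begin{array}{l|c|cc|cc}
 & g & r&\bar r& s&\bar s\\\hline
X^0=X(B,g) & + & \alpha&0& t_{sg}&0\\
X^1=X(B,\bar r) & 0 & 0&+& 0&0\\
X^2=X(B,\bar s) & 0 & \beta&0& 0&+
\end{array}$$

In every other pair, all three vectors vanish at the element outside $B$. So $X^0\circ(\alpha X^1)$ is s.s.p. and positive at $g$, while $X^2\circ(-\beta X^1)$ is s.s.r. and zero at $g$. This contradicts (3.2). ∎

The last two compositions are those used in [10, Lemma 4.6(3)].

**Proof of Theorem 4.1.** Run the least-index rule with the witnesses of Lemma 4.2. By Corollary 3.3, it ends with a nonnegative one. This cannot be $-Y(B,r)$, which is negative at $r$. If it is $X(B,g)$, then $B$ is feasible, and if it is $Y(B,r)$, then $B$ is cofeasible. The two alternatives exclude each other by orthogonality. ∎

## 5 Concluding Remarks

The inductive proof in [10] relies on deletion and contraction, their duality, the relations that restrict and lift vectors of complementary minors, and the inheritance of the hypotheses. The proof of Theorem 3.1 above needs none of these, because every vector stays in the given oriented matroid or its dual. In their place it uses Lemma 3.2, which amounts to the case of minor duality in which only $g$ remains. For subspaces the lemma is Gaussian elimination, Case 1 is a positive inner product, and Case 2 takes the sum and the difference of the two witnesses.

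Compared with the algorithmic proof in [10], the rule selects one index instead of two and has one type of step instead of two. It needs no tableau update formulas and no initial basis. It therefore proves Theorem 3.1 itself, while the criss-cross argument assumes that a complementary basis exists. We claim no gain in efficiency: the bound in Corollary 3.3 is exponential, and each step requires finding a witness.

Finally, condition (3.2) enters the proof of Theorem 3.1 only in its last line. On an arbitrary oriented matroid, the rule thus either solves the primal or the dual problem, or repeats a transversal and yields vectors $W$ and $Z$ violating (3.2). This is the kind of three-way outcome obtained for matrices in [9] by modifying the criss-cross method.
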